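\documentclass[reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diam}{diam}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\lplf}{\ell_{\mathrm{plf}}}

\title[A One-Determinant Proof for Inverse Optimization of ILPs]{A One-Determinant Proof of the Explicit Iteration Complexity of Inverse Optimization for Integer Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In data-driven inverse optimization, one looks for objective weights under which given decisions are optimal. For integer linear programs (ILPs), projected subgradient descent finds such weights after $O(1/\gamma(\lsub)^2)$ iterations, where $\gamma(\lsub)$ is a margin associated with the suboptimality loss. Kitaoka made this count explicit through a lower bound on $\gamma(\lsub)$, proved by minimax duality and an analysis of the facets and edges of an unbounded lattice polyhedron. We prove the bound by taking any vertex of a system of linear inequalities in the weights and applying Hadamard's inequality to a single determinant. The same lemma handles the probability simplex and the unit ball, for general ILPs and for constraints with a bounded Graver basis. It needs no additional hypothesis, and its constants are at least as good as the original ones in each case.
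\end{abstract}

\maketitle

\section{Introduction}

Inverse optimization starts from decisions known to be optimal and asks which objective produced them \citep{ahuja2001}. In the version studied here, an agent maximizes a weighted sum of $d$ integer-valued features. We observe its decisions on $N$ instances and seek weights that make all of them optimal.

\citet{kitaoka2024} showed that projected subgradient descent (PSGD) on the suboptimality loss $\lsub$ finds such weights in finitely many steps, the number of steps being controlled by a constant $\gamma(\lsub)>0$. The main theorem of \citet[Theorem~6.6]{kitaoka2026a} estimates this constant. For weights in the probability simplex and $d\ge2$, it states that
\begin{equation}\label{eq:original}
    \gamma(\lsub)\ \ge\ \frac{1}{N^{d}\max(d-1,\sqrt2)\,\|m\|_2^{d-1}},
\end{equation}
where $m_i$ is the range of the $i$-th feature. An explicit iteration count follows by substitution.

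The purpose of this paper is a short proof of \eqref{eq:original}. We consider the nonnegative weights under which every observed decision beats every alternative by at least $1$, and take a vertex $w$ of this polyhedron. The constraints that are tight at $w$ give a lattice parallelepiped whose height is $1/\|w\|_2$ and whose base has short edges. Its volume is at least $1$, so $w$ is short, and normalizing $w$ proves the bound.

\subsection*{Contributions}
\begin{itemize}
\item We prove \eqref{eq:original}, in a stronger form, from two textbook facts: the existence of a vertex and Hadamard's inequality (Theorem~\ref{thm:main}). The whole proof consists of \S\ref{sec:lemma} and \S\ref{sec:general}.
\item The same lemma gives the bound for the unit ball and the two bounds in terms of the Graver basis. It thus replaces the four separating-hyperplane proofs of \citet[Theorems~6.4, 6.6, 6.23 and~6.24]{kitaoka2026a}.
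\item For completeness, we derive every iteration bound in Table~4 of that paper without using any of its results or those of \citet{kitaoka2024}.
\end{itemize}

Earlier work is discussed in \S\ref{sec:related}, and notation is fixed in \S\ref{sec:setup}. The results are stated in \S\ref{sec:results} and compared with the original ones in \S\ref{sec:tables}. The lower bounds are proved in \S\ref{sec:lower} and the iteration bounds in \S\ref{sec:iteration}.

\section{Related Work}\label{sec:related}

\paragraph{Margins in inverse optimization.}
The original proof of \eqref{eq:original} uses the minimax theorem to pass to the convex hull of sums of $N$ feature vectors. It separates the observed sum from the downward closure of that hull by a facet, builds an integer normal from the edge directions of the facet, and estimates the $d$ cofactors that make up the normal. We keep two of its ingredients: integrality, and Hadamard's inequality applied to difference vectors.

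A sequel on the online problem \citep{kitaoka2026b} bounds a margin that is defined state by state, as is our $\mu$ in \eqref{eq:mu}. That margin does not involve a sample size, and its bound on the unit ball needs no full-dimensionality hypothesis. We therefore claim no priority for the linear dependence on $N$ below or for removing that hypothesis. The proofs in the appendices of the sequel were not consulted, and the comparison in \S\ref{sec:tables} is with \citet{kitaoka2026a}.

\paragraph{Small solutions of integer systems.}
Bounding a vertex by Cramer's rule and a determinant estimate is a classical method \citep[Chapter~10]{schrijver1986}. It gives the standard bound on the weights of a threshold function \citep{muroga1971,hastad1994}, and we borrow from that argument the idea of requiring a gap of $1$ and passing to a vertex. Related estimates are known for equivalent objectives of integer programs \citep{eisenbrand2019} and for distances between lattice polytopes \citep{deza2023}. Lemma~\ref{lem:short} is a variant of the classical argument that bounds the Euclidean norm of the vertex directly, without solving for its coordinates. Its bound is in terms of the diameter of the set of constraint vectors, which is what gives the constant in \eqref{eq:original} even for $N=1$.

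\paragraph{Discrete structure and finite termination.}
The use of Graver bases to bound $\gamma(\lsub)$, and of rank weights for M-convex sets, is due to \citet{kitaoka2026a}; \S\ref{sec:structured} follows these ideas. The argument in \S\ref{sec:iteration} is the perceptron argument of \citet{novikoff1962} combined with the summation of \citet{zinkevich2003}. For arguments of this type in inverse optimization, see \citet{sun2023} and \citet{kitaoka2026b}.

\paragraph{Positioning of this paper.}
Our contribution is the short route to the lower bounds in \S\ref{sec:lemma} and \S\ref{sec:general}. The remaining arguments are known and are included so that the iteration bounds can be checked from this paper alone.

\section{Problem Setup and Algorithms}\label{sec:setup}

In state $s$, the forward problem is to maximize $\theta^\top f(x,s)$ over $x\in X(s)$, where $f$ takes values in $\mathbb{R}^d$ and $d\ge2$. The weight set $\Theta$ is either the probability simplex $\Delta^{d-1}$ or the Euclidean unit ball $B^d$. Given observations $(s^{(n)},x^{(n)})$, $n=1,\dots,N$, write
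\[
    F^{(n)}:=f(X(s^{(n)}),s^{(n)}),\qquad a^{(n)}:=f(x^{(n)},s^{(n)}).
\]

\begin{assumption}\label{assu}
(i) Each $F^{(n)}$ is a finite subset of $\mathbb{Z}^d$.
(ii) There is $\theta^*\in\Theta$ such that, for every $n$, the point $a^{(n)}$ is the only maximizer of $\theta^{*\top}a$ over $a\in F^{(n)}$.
(iii) Some $F^{(n)}$ has more than one point.
\end{assumption}

Parts (i) and (ii) follow from Assumptions~3.1, 3.2 and~6.1 of \citet{kitaoka2026a}. Part (iii) is the nondegeneracy condition of Theorem~6.6 there; if it fails, every weight explains the data.

Let $m=(m_1,\dots,m_d)$ satisfy $|a_i-a'_i|\le m_i$ whenever $a$ and $a'$ lie in the same $F^{(n)}$. The feature ranges taken over all states are one such choice. Let $Y^{(n)}\subseteq F^{(n)}$ be the vertex set of $\Conv F^{(n)}$. The constant to be estimated is
\begin{equation}\label{eq:gamma}
    \gamma(\lsub):=\max_{\theta\in\Theta}\ \min_{(a^n)_n\in\prod_n Y^{(n)}\setminus\{(a^{(n)})_n\}}\ \frac1N\sum_{n=1}^N\theta^\top(a^{(n)}-a^n).
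\end{equation}
We also use the set of individual differences and its margin,
\begin{equation}\label{eq:mu}
    Z:=\bigcup_{n=1}^N\bigl\{a^{(n)}-a \bigm| a\in F^{(n)},\ a\ne a^{(n)}\bigr\},
    \qquad
    \mu:=\max_{\theta\in\Theta}\min_{z\in Z}\theta^\top z .
\end{equation}
By Assumption~\ref{assu}, $Z$ is a finite nonempty subset of $\mathbb{Z}^d$ and $\theta^{*\top}z>0$ for all $z\in Z$. In particular, $\mu>0$ and $\|m\|_2\ge1$.

To describe the algorithm, let $a^*(\theta,s^{(n)})$ maximize $\theta^\top a$ over $F^{(n)}$, with ties broken by an arbitrary fixed rule. Put
\[
    g(\theta):=\frac1N\sum_{n=1}^N\bigl(a^*(\theta,s^{(n)})-a^{(n)}\bigr).
\]
The suboptimality loss and the prediction loss of features are
\[
    \lsub(\theta):=\theta^\top g(\theta)\ge0,
    \qquad
    \lplf(\theta):=\frac1N\sum_{n=1}^N\|a^*(\theta,s^{(n)})-a^{(n)}\|_2^2 .
\]
All observations are optimal under $\theta$ exactly when $\lsub(\theta)=0$. From any $\theta^1\in\Theta$, PSGD iterates
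\[
    \theta^{t+1}=\Proj_\Theta\bigl(\theta^t-\alpha_t\,g(\theta^t)\bigr).
\]
For a parameter $\beta>0$, the square root step size (SRSS) is $\alpha_t=\beta/\sqrt t$. The square root step length (SRSL) is $\alpha_t=\beta/(\sqrt t\,\|g(\theta^t)\|_2)$, read as $0$ if $g(\theta^t)=0$. Finally, $L$ denotes an upper bound on $\|g(\theta)\|_2$ over $\Theta$, such as $\|m\|_2$ or the constant $L(\lsub)$ of \citet{kitaoka2026a}.

\section{Main Results}\label{sec:results}

\subsection{\texorpdfstring{Lower bounds on $\gamma(\lsub)$}{Lower bounds on gamma}}

Set $c_\Theta:=\sqrt d$ for $\Theta=\Delta^{d-1}$ and $c_\Theta:=1$ for $\Theta=B^d$.

\begin{theorem}[General ILPs]\label{thm:main}
Under Assumption~\ref{assu},
\[
    \gamma(\lsub)\ \ge\ \frac{\mu}{N}\ \ge\ \frac{1}{N\,c_\Theta\,\bigl(\min(N,2)\,\|m\|_2\bigr)^{d-1}} .
\]
\end{theorem}

This implies \eqref{eq:original} for all $N\ge1$ and $d\ge2$, because $\min(N,2)\le N$ and $\sqrt d\le\max(d-1,\sqrt2)$. It also implies the bound $1/(N^d\sqrt{d-1}\,\|m\|_2^{d-1})$ for the unit ball \citep[Theorem~6.4]{kitaoka2026a}.

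The next theorem concerns structured feasible regions. The definitions are recalled in \S\ref{sec:structured}.

\begin{theorem}[Structured ILPs]\label{thm:structured}
Let Assumption~\ref{assu} hold with $f(x,s)=x$.
\begin{enumerate}
\item[(a)] Suppose that $X(s)=\{x\in\mathbb{Z}^d\mid Ax\le b(s)\}$ for an integer matrix $A$, and let $C$ be the largest $\ell_\infty$ norm of an element of the Graver basis of $[A\mid I]$. Then
\[
    N\gamma(\lsub)\ \ge\ \mu\ \ge\ \frac{1}{c_\Theta\,(2C\sqrt d)^{d-1}} .
\]
\item[(b)] Let $\Theta=\Delta^{d-1}$. If every $X(s)$ is M-convex, then $N\gamma(\lsub)\ge\mu\ge\frac{2}{d(d-1)}$. If every $X(s)$ is M$^\natural$-convex, then $N\gamma(\lsub)\ge\mu\ge\frac{2}{d(d+1)}$.
\end{enumerate}
\end{theorem}

If $A$ is totally unimodular, then $C=1$ in (a) \citep[Chapter~3]{onn2010}.

\subsection{Complexity bounds for PSGD}

\begin{theorem}\label{thm:iteration}
Let Assumption~\ref{assu} hold, and put $R:=\diam(\Theta)$ and
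\[
    \kappa:=\frac{R^2}{2\beta}+\beta L^2\quad\text{(SRSS)},
    \qquad
    \kappa:=L\Bigl(\frac{R^2}{2\beta}+\beta\Bigr)\quad\text{(SRSL)}.
\]
Then $\lsub(\theta^T)=\lplf(\theta^T)=0$ for every $T>\kappa^2(N/\mu)^2$. In particular, this holds for every
\[
    T>\kappa^2N^2c_\Theta^2\,\bigl(\min(N,2)\,\|m\|_2\bigr)^{2(d-1)} .
\]
\end{theorem}

\section{Comparison tables}\label{sec:tables}

Table~\ref{tab:proofs} lists the steps of the original proof of \eqref{eq:original} and what replaces them. Table~\ref{tab:iterations} gives the iteration counts that result from inserting Theorems~\ref{thm:main} and~\ref{thm:structured} into Theorem~\ref{thm:iteration}.

\begin{table}[ht]
\caption{The two proofs of \eqref{eq:original}.}\label{tab:proofs}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{7.4cm}p{4.2cm}}
\toprule
\citet{kitaoka2026a} & This paper\\
\midrule
Minimax theorem and passage to sums of $N$ vertices & Not needed\\
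Positivity of $\gamma(\lsub)$, quoted from earlier work & Not needed\\
Removal of constant coordinates, with a separate one-dimensional case & Not needed\\
Downward closure, separating facet, sign of its normal, classification of its edges & Any vertex of one polyhedron\\
Estimates of $d$ cofactors, then maximization of $\sum_i(1-z_i)^{(d-1)/2}$ in a convex and a concave case & One determinant, \eqref{eq:det}\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{Orders of the iteration bounds for $\Theta=\Delta^{d-1}$, omitting factors that depend only on $\diam(\Theta)$, $\beta$ and $L$.}\label{tab:iterations}
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Setting & \citet[Table~4]{kitaoka2026a} & This paper\\
\midrule
General ILP & $N^{2d}d^2\|m\|_2^{2(d-1)}$ & $N^2d\,(\min(N,2)\|m\|_2)^{2(d-1)}$\\
M- or M$^\natural$-convex & $N^2d^4$ & $N^2d^4$\\
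Linear inequalities & $N^2d^{d+1}(2C)^{2(d-1)}$ & $N^2d^{d}(2C)^{2(d-1)}$\\
Totally unimodular & $N^2d^{d+1}4^{d-1}$ & $N^2d^{d}4^{d-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{\texorpdfstring{Lower bounds on the constant $\gamma(\lsub)$ for ILPs}{Lower bounds on gamma for ILPs}}\label{sec:lower}

We use two standard facts. First, a nonempty polyhedron in $\mathbb{R}^d$ that contains no line has a vertex, that is, a point at which $d$ of the defining inequalities with linearly independent normals are tight \citep[Chapter~8]{schrijver1986}. Second, Hadamard's inequality states that $|\det(u^1,\dots,u^d)|\le\prod_j\|u^j\|_2$.

\subsection{A short weight vector}\label{sec:lemma}

\begin{lemma}\label{lem:short}
Let $S\subset\mathbb{Z}^d$ be a finite nonempty set of Euclidean diameter at most $D$, where $D\ge1$. Suppose that $\theta^*\in\mathbb{R}^d$ satisfies $\theta^{*\top}z>0$ for all $z\in S$. Then there is $w\in\mathbb{R}^d$, nonnegative if $\theta^*$ is, such that
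\[
    w^\top z\ge1\quad(z\in S),\qquad \|w\|_2\le D^{d-1}.
\]
\end{lemma}

\begin{proof}
After reversing the coordinates in which $\theta^*$ is negative, we may assume $\theta^*\ge0$. The polyhedron
\[
    \{w\in\mathbb{R}^d\mid w\ge0,\ w^\top z\ge1\text{ for all }z\in S\}
\]
contains a large multiple of $\theta^*$ and contains no line, so it has a vertex $w$. Choose $d$ linearly independent constraints that are tight at $w$. They read $w^\top z^1=\dots=w^\top z^k=1$ with $z^j\in S$, and $w^\top e_i=0$ for $d-k$ indices $i$. Since $w\ne0$, we have $k\ge1$.

Let $v^2,\dots,v^d$ be the $k-1$ differences $z^j-z^1$ $(j\ge2)$ together with these $d-k$ unit vectors $e_i$. Then $z^1,v^2,\dots,v^d$ are linearly independent integer vectors, and each $v^j$ is orthogonal to $w$ and has length at most $D$. Hence the $v^j$ span $w^\perp$, which contains $z^1-w/\|w\|_2^2$. Integrality and Hadamard's inequality now give
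\begin{equation}\label{eq:det}
    1\ \le\ \bigl|\det(z^1,v^2,\dots,v^d)\bigr|
    \ =\ \Bigl|\det\Bigl(\frac{w}{\|w\|_2^2},v^2,\dots,v^d\Bigr)\Bigr|
    \ \le\ \frac{D^{d-1}}{\|w\|_2},
\end{equation}
as required.
\end{proof}

\subsection{General ILPs}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\theta$ attain $\mu$. For any $(a^n)_n\in\prod_nF^{(n)}$ other than $(a^{(n)})_n$, each difference $a^{(n)}-a^n$ lies in $Z\cup\{0\}$ and at least one lies in $Z$. Therefore
\begin{equation}\label{eq:tuple}
    \frac1N\sum_{n=1}^N\bar\theta^\top(a^{(n)}-a^n)\ \ge\ \frac{\mu}{N},
\end{equation}
and so $\gamma(\lsub)\ge\mu/N$.

Every $z\in Z$ has $\|z\|_2\le\|m\|_2$, so $\diam Z\le2\|m\|_2$. If $N=1$, then $Z\subset a^{(1)}-F^{(1)}$, so $\diam Z\le\|m\|_2$. Thus Lemma~\ref{lem:short} applies with $S=Z$ and $D=\min(N,2)\|m\|_2$. Normalize the resulting vector to $w/\|w\|_2$ if $\Theta=B^d$. If $\Theta=\Delta^{d-1}$, then $w\ge0$, and we normalize it to $w/\|w\|_1$. Since $\|w\|_1\le\sqrt d\,\|w\|_2$, in both cases
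\begin{equation}\label{eq:normalize}
    \mu\ \ge\ \frac{1}{c_\Theta\|w\|_2}\ \ge\ \frac{1}{c_\Theta D^{d-1}},
\end{equation}
which is the claim.
\end{proof}

This completes the proof of \eqref{eq:original}.

\begin{remark}
Suppose that integrality, uniqueness of the $\theta^*$-maximizer and the ranges $m$ hold in every state, observed or not. The union in \eqref{eq:mu} may then be taken over all states. It remains a finite set of diameter at most $2\|m\|_2$, so the uniform margin of \citet{kitaoka2026b} is at least $1/(c_\Theta(2\|m\|_2)^{d-1})$.
\end{remark}

\subsection{Structured feasible regions}\label{sec:structured}

In both parts of Theorem~\ref{thm:structured} we find $S\subseteq Z$ such that every $z\in Z$ is a nonempty sum of elements of $S$. Any $w$ with $w^\top z\ge1$ on $S$ then satisfies the same inequality on $Z$.

Write $u\sqsubseteq v$ if each $u_i$ lies between $0$ and $v_i$. The \emph{Graver basis} of $[A\mid I]$ consists of the $\sqsubseteq$-minimal nonzero elements of its integer kernel $\{(h,-Ah)\mid h\in\mathbb{Z}^d\}$. Every nonzero $v$ in this kernel is a sum of Graver elements $u\sqsubseteq v$: subtract one such element and use induction on $\|v\|_1$.

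\begin{proof}[Proof of Theorem~\ref{thm:structured}(a)]
Let $z=a^{(n)}-a\in Z$ with $a\in X(s^{(n)})$, and write $(z,-Az)$ as a sum of Graver elements $(h,-Ah)\sqsubseteq(z,-Az)$. For each summand, every entry of $A(a^{(n)}-h)$ lies between the corresponding entries of $Aa^{(n)}$ and $Aa$. Hence $a^{(n)}-h$ is feasible, and $h\in S:=Z\cap[-C,C]^d$. Apply Lemma~\ref{lem:short} to $S$ with $D=2C\sqrt d$, and normalize as in \eqref{eq:normalize}.
\end{proof}

A set $X\subseteq\mathbb{Z}^d$ is \emph{M-convex} if, whenever $x,y\in X$ and $x_i>y_i$, there is $h=e_i-e_j$ with $x_j<y_j$ such that $x-h$ and $y+h$ lie in $X$. It is \emph{M$^\natural$-convex} if the same holds with $h=e_i$ also allowed \citep{murota2003}.

\begin{proof}[Proof of Theorem~\ref{thm:structured}(b)]
Let $S$ consist of the elements of $Z$ of the form $e_i-e_j$ and, in the M$^\natural$-convex case, also those of the form $\pm e_i$. Given $z=a^{(n)}-a\in Z$, apply the exchange property to $a^{(n)}$ and $a$, in one order or the other. It yields $h\sqsubseteq z$ of one of these forms such that $a^{(n)}-h$ and $a+h$ are feasible. Thus $h\in S$ and $z-h\in Z\cup\{0\}$. By induction on $\|z\|_1$, the vector $z$ is a sum of elements of $S$.

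Let $r_i:=\#\{j\mid\theta_j^*<\theta_i^*\}$, so that $\|r\|_1\le d(d-1)/2$. If $e_i-e_j\in S$, then $\theta^*_i>\theta^*_j$ and hence $r_i-r_j\ge1$. Also $-e_i\notin S$, because $\theta^*\ge0$. Take $w=r$ in the M-convex case and $w=r+(1,\dots,1)$ in the M$^\natural$-convex case. Then $w\ge0$ and $w^\top z\ge1$ on $S$, so $\mu\ge1/\|w\|_1$, which gives both bounds.
\end{proof}

\section{Iteration upper bounds for integer linear programs}\label{sec:iteration}

\begin{proof}[Proof of Theorem~\ref{thm:iteration}]
Write $g^t:=g(\theta^t)$. If $\lplf(\theta^t)=0$, then $g^t=0$, so $\lsub(\theta^t)=0$ and the iterates remain at $\theta^t$. It therefore suffices to show that $\sqrt T\le\kappa N/\mu$ whenever $\lplf(\theta^t)>0$ for all $t\le T$.

For such $t$, \eqref{eq:tuple} gives $\bar\theta^\top g^t\le-\mu/N$, while $(\theta^t)^\top g^t\ge0$. In particular, $g^t\ne0$. Put $\rho_t:=\|\theta^t-\bar\theta\|_2^2\le R^2$. Projection onto $\Theta$ does not increase the distance to $\bar\theta$, so
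\[
    2\alpha_t\,\mu/N\ \le\ \rho_t-\rho_{t+1}+\alpha_t^2\|g^t\|_2^2 .
\]
Multiply by $\sqrt t/(2\beta)$ and sum over $t\le T$, using
\[
    \sum_{t=1}^T\sqrt t\,(\rho_t-\rho_{t+1})\le\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,\rho_t\le R^2\sqrt T,
    \qquad
    \sum_{t=1}^T\frac1{\sqrt t}\le2\sqrt T .
\]
For SRSS, the result is
\[
    \frac{T\mu}{N}\le\Bigl(\frac{R^2}{2\beta}+\beta L^2\Bigr)\sqrt T .
\]
For SRSL, we have $\alpha_t\ge\beta/(L\sqrt t)$ and $\alpha_t\|g^t\|_2=\beta/\sqrt t$, and the result is
\[
    \frac{T\mu}{NL}\le\Bigl(\frac{R^2}{2\beta}+\beta\Bigr)\sqrt T .
\]
Each of these says that $\sqrt T\le\kappa N/\mu$. The last assertion of the theorem follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

The lower bound on $\gamma(\lsub)$ behind the explicit iteration complexity of inverse optimization for ILPs follows from the single estimate \eqref{eq:det}. The forward problem enters that estimate only through the diameter of a set of integer differences. The feature ranges bound this diameter for general ILPs, and the Graver basis bounds it for linear inequality constraints. Any other class of feasible regions in which the elements of $Z$ are sums of short elements of $Z$ can be treated by the same lemma.

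\end{document}
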